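# A Short Proof of Error Control for Borrowing under Wasserstein Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** External data can sharpen a clinical trial, but only if the bias they introduce is accounted for. The main theorem of Kimura and Tamano (2026) states that a Wald test corrected for the worst-case bias over Wasserstein balls has asymptotic level $\alpha$. We give a short proof from the i.i.d. central limit theorem and the law of large numbers. The studentized error depends on the borrowing weights only through a unit vector, which converges along subsequences, so no triangular array or Lindeberg condition is needed. As in the original theorem, we assume only finite variances and place no condition on the ratios of the sample sizes. The same argument covers the plug-in correction for binary outcomes, except in one degenerate case where we show that the original claim is false. A coupling then gives the uniform theorem of the authors' revised version.

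**Keywords:** Bias-aware inference; Clinical trials; Information borrowing; Studentization; Wasserstein ball

## 1 Introduction

Borrowing from an external study lowers the variance of a treatment comparison at the risk of bias. If that bias is unrestricted, strict type I error control typically rules out any gain in power (Kopp-Schneider et al., 2020). The BOND procedure of Kimura and Tamano (2026), henceforth KT, confines each external arm to a Wasserstein ball around the corresponding current arm. It then subtracts the largest bias that these balls allow. Its main guarantee is asymptotic size control (KT, Theorem 3.7).

The difficulty in proving this is that the four sample sizes may grow at unrelated rates, so the borrowing weights need not converge. KT expand the estimator as a triangular array of individual observations, verify the Lindeberg condition, and apply the Lindeberg–Feller theorem. A separate consistency lemma is then used to substitute the estimated standard error and bias correction. The second substitution is not justified by consistency alone, because its error is divided by a standard error that tends to zero.

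Three lines of earlier work are relevant. First, subtracting a worst-case bias is the standard construction of bias-aware inference (Armstrong and Kolesár, 2018). Yi et al. (2022) apply it to external controls with a prespecified weight, taking the normal approximation as standard, and Lin et al. (2026) study related intervals in a Gaussian model. Second, Majumdar and Majumdar (2017) treat the two-sample pivot without assuming that the ratio of sample sizes converges. Passing to convergent subsequences is a standard way to compute asymptotic size (see Andrews et al., 2020). Third, a revised version of KT (Tamano and Kimura, henceforth TK) gives a uniform size theorem. It assumes $2+\eta$ moments and proportional sample sizes, so it does not contain the original theorem. It also drops the plug-in correction, noting that its error can be as large as the standard error.

Here we apply the subsequence device directly to the studentized statistic. This one step replaces both the Lindeberg argument and the substitution of the standard error. We also compare the plug-in correction with the *actual* bias instead of the worst-case bias, which removes any need for a rate of convergence. We claim no novelty for the subsequence device or for the normal limit itself. The contribution is the shorter route to the theorem and the identification of the distributions for which its plug-in version can fail.

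Section 2 fixes notation, Section 3 states the results, and Section 4 compares the arguments. All proofs are in Appendix A, where A.1 and A.2 form the entire proof of the main theorem.

## 2 Preliminaries

### 2.1 Problem Setup

There is a current trial $j=C$ and a historical trial $j=H$, with control arm $a=0$ and experimental arm $a=1$. Group $g=(j,a)$ contains a nonrandom number $n_g$ of covariate–outcome pairs $(X,Y)$ with law $P_g$. Outcomes are real or binary. We write $\mu_g,\sigma_g^2$ for the outcome mean and variance, and $\bar Y_g,\hat\sigma_g^2$ for the sample mean and unbiased sample variance. The treatment effect and the drifts are

$$\theta=\mu_{C,1}-\mu_{C,0},\qquad \Delta_a=\mu_{H,a}-\mu_{C,a}.$$

The null hypothesis is $\theta\le0$.

### 2.2 Borrowing Estimators

Fix $\lambda_0,\lambda_1\in[0,\infty)$ and put $w_a=\lambda_an_{H,a}/(n_{C,a}+\lambda_an_{H,a})\in[0,1)$. With

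$$c_{C,1}=1-w_1,\qquad c_{H,1}=w_1,\qquad c_{C,0}=-(1-w_0),\qquad c_{H,0}=-w_0,$$

the estimator and its estimated variance are

$$\hat\theta=\sum_g c_g\bar Y_g,\qquad \hat s^2=\sum_g\frac{c_g^2\hat\sigma_g^2}{n_g}. \tag{1}$$

Sums run over nonempty groups. By linearity,

$$\mathbb E\hat\theta=\theta+B,\qquad B=w_1\Delta_1-w_0\Delta_0. \tag{2}$$

### 2.3 Wasserstein Ambiguity Sets

Let $d((x,y),(x',y'))=d_{\mathcal X}(x,x')+|y-y'|$, where $d_{\mathcal X}$ is a metric on covariates. For laws with finite first moments, $W_1(P,Q)$ is the infimum of the expected distance $d$ over couplings of $P$ and $Q$. Given $\rho_a\ge0$, set

$$\mathcal U_a=\{Q:W_1(Q,P_{C,a})\le\rho_a\}.$$

Every coupling satisfies $|\mathbb EY-\mathbb EY'|\le\mathbb E|Y-Y'|\le\mathbb E\,d((X,Y),(X',Y'))$. Hence

$$P_{H,a}\in\mathcal U_a\quad\Longrightarrow\quad|\Delta_a|\le\rho_a. \tag{3}$$

The main proof uses nothing else about optimal transport.

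## 3 Main Results

### 3.1 Bias Correction and Test Definition

The benchmark correction is the worst-case bias

$$b_+=\sup_{Q_1\in\mathcal U_1,\;Q_0\in\mathcal U_0}\bigl[w_1(\mathbb E_{Q_1}Y-\mu_{C,1})-w_0(\mathbb E_{Q_0}Y-\mu_{C,0})\bigr]. \tag{4}$$

KT evaluate this supremum as

$$\begin{cases}w_1\rho_1+w_0\rho_0&\text{for real outcomes},\\ w_1\min\{\rho_1,1-\mu_{C,1}\}+w_0\min\{\rho_0,\mu_{C,0}\}&\text{for binary outcomes}.\end{cases} \tag{5}$$

We do not rely on that evaluation: our proof works with either (4) or (5) as the definition of $b_+$. For binary outcomes, KT also use the plug-in correction

$$\hat b_+=w_1\min\{\rho_1,1-\bar Y_{C,1}\}+w_0\min\{\rho_0,\bar Y_{C,0}\}.$$

Let $\alpha\in(0,1)$ and $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. The test with correction $b$ is

$$\varphi(b)=\mathbf 1\bigl\{(\hat\theta-b)/\hat s\ge z\bigr\}.$$

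On the event $\hat s=0$, ratios and decisions may be defined arbitrarily.

### 3.2 Asymptotic Guarantees

Limits are taken along a sequence of sample sizes, with the laws $P_g$ fixed. The following two assumptions are those of KT.

**Assumption 3.1 (Sampling).** The groups are independent, and within each group the outcomes are i.i.d. with finite variance.

**Assumption 3.2 (Sample sizes).** Both current groups have $n_{C,a}\to\infty$ and $\sigma_{C,a}>0$. Each historical group either stays empty or has $n_{H,a}\to\infty$.

**Proposition 3.3 (Studentized normality).** *Under Assumptions 3.1 and 3.2, $\mathbb P(\hat s=0)\to0$ and*

$$T=\frac{\hat\theta-\mathbb E\hat\theta}{\hat s}\longrightarrow_d N(0,1).$$

The proof is in Appendix A.1. Given this limit, a correction is valid as soon as it is at least $\mathbb E\hat\theta$ with probability tending to one.

Say that arm $a$ *borrows* if $\lambda_a>0$ and $n_{H,a}\to\infty$. Call a binary configuration *degenerate* if $\theta=0$ and at least one of the following holds:

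- arm $0$ borrows and $\mu_{H,0}=0$;
- arm $1$ borrows and $\mu_{H,1}=1$.

**Theorem 3.4 (Robust size control; KT, Theorem 3.7).** *Suppose that Assumptions 3.1 and 3.2 hold, that $\theta\le0$, and that $P_{H,a}\in\mathcal U_a$ for $a=0,1$.*

*(i) For real or binary outcomes, $\limsup\mathbb P(\varphi(b_+)=1)\le\alpha$.*

*(ii) For binary outcomes, $\limsup\mathbb P(\varphi(\hat b_+)=1)\le\alpha$ if the configuration is not degenerate.*

The proof is in Appendix A.2. KT assert (ii) without the exception. Their Remark 3.14 justifies it when $\rho_a<\min\{\mu_{C,a},1-\mu_{C,a}\}$, whereas (ii) allows all radii. The next result shows that the exception cannot be removed.

**Proposition 3.5 (Failure in the degenerate case).** *Let outcomes be binary and satisfy Assumption 3.1, and let $\alpha<1/2$. Suppose that $\mu_{C,0}=\mu_{C,1}=p\in(0,1)$, $\mu_{H,0}=0$ and $\lambda_0>0$. Along $n_{C,0}=n_{C,1}=n_{H,0}=n\to\infty$ with $n_{H,1}=0$,*

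$$\liminf\mathbb P(\varphi(\hat b_+)=1)\ge1-\Phi\Bigl(z\sqrt{\tfrac{1+(1-w_0)^2}{2}}\Bigr)>\alpha,\qquad w_0=\frac{\lambda_0}{1+\lambda_0}.$$

*The ball $\mathcal U_0$ contains such a historical law whenever $\rho_0\ge p$.*

The proof is in Appendix A.3. For $\lambda_0=1$ and $\alpha=0.025$, the lower bound exceeds $0.06$. Exchanging the arms and replacing $Y$ by $1-Y$ gives the case $\mu_{H,1}=1$. Thus, for $\alpha<1/2$, every collection of laws excluded from Theorem 3.4(ii) violates the original claim along some admissible sequence of sample sizes.

### 3.3 Uniform Guarantees

KT's theorem is stated for fixed laws, while TK's Theorem 4.3 is uniform over a moment class and allows several arms and sources. The same argument recovers it.

Consider finitely many arms $a$, each with a current group $(C,a)$ and finitely many external groups $(j,a)$. Fix nonzero numbers $\gamma_a$ and let $\theta=\sum_a\gamma_a\mu_{C,a}$. For a fixed $\Lambda<\infty$, let $\mathcal W$ consist of the nonnegative weights with

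$$\sum_jw_{j,a}=1,\qquad w_{j,a}\le\Lambda\frac{n_{j,a}}{n_{C,a}}w_{C,a}\quad(j\ne C). \tag{6}$$

Define $\hat\theta$ and $\hat s$ by (1) with $c_{j,a}=\gamma_aw_{j,a}$. Given radii $r_{j,a}\ge0$, which may vary with the sample sizes, put

$$b(w)=\sum_a|\gamma_a|\sum_{j\ne C}w_{j,a}r_{j,a}.$$

For fixed $\eta,M>0$, let $\mathcal P$ be a class of collections of laws satisfying

$$|\mu_{j,a}-\mu_{C,a}|\le r_{j,a}\ \ (j\neq C),\qquad \mathbb E_{P_g}|Y-\mu_g|^{2+\eta}\le M,\qquad \sigma_{C,a}^2\ge1/M.$$

**Theorem 3.6 (Uniform size and coverage; TK, Theorem 4.3).** *Let Assumption 3.1 hold and let $\alpha<1/2$. If all group sizes tend to infinity with bounded ratios, then*

$$\limsup\ \sup_{P\in\mathcal P:\,\theta\le0}\ \sup_{w\in\mathcal W}\ \mathbb P\bigl(\varphi(b(w))=1\bigr)\le\alpha,$$

$$\liminf\ \inf_{P\in\mathcal P}\ \inf_{w\in\mathcal W}\ \mathbb P\bigl(|\hat\theta-\theta|\le b(w)+z\hat s\bigr)\ge1-2\alpha.$$

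The proof is in Appendix A.4. It reduces varying laws to fixed ones by the $L^2$ coupling familiar from Bickel and Freedman (1981).

**Remark 3.7 (Uniformity over the whole ball).** KT informally describe their theorem as uniform over the ambiguity set. Without further conditions, the supremum over that set cannot be moved inside the limit in Theorem 3.4(i). Appendix A.5 gives a counterexample at $\alpha=0.4$.

## 4 Discussion

The proof of Theorem 3.4 works with at most four group means. It uses the i.i.d. limit theorems, Slutsky's theorem and compactness of the unit sphere. It does without the observation-level array, the truncated second-moment estimate, the Lindeberg–Feller theorem and the comparison of $\hat s$ with the true standard error. It also never constructs extremal distributions.

The argument shows that a correction need not estimate the worst-case bias accurately. It only has to dominate the actual bias. This gives a repair for the degenerate case: add $n_{C,a}^{-1/4}$ to the second argument of the arm-$a$ minimum in $\hat b_+$. By Chebyshev's inequality the result is at least (5) with probability tending to one, so inequality (9) below gives size control with no exception.

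We have not addressed KT's separate results on power and on data-driven weights. Nor do we decide whether uniformity over the whole ball holds at small levels such as $0.025$ when the current laws are fixed.

## Appendix A. Proofs

### A.1 Proof of Proposition 3.3

A group with $\sigma_g=0$ almost surely contributes nothing to $\hat\theta-\mathbb E\hat\theta$ or to $\hat s$, so discard it. The current groups remain and have $c_g\ne0$. Let $u$ be the unit vector in the direction of $(c_g/\sqrt{n_g})_g$, and let $Z_g=\sqrt{n_g}(\bar Y_g-\mu_g)$. Cancelling the length of $(c_g/\sqrt{n_g})_g$ from numerator and denominator gives

$$T=\frac{\sum_gu_gZ_g}{\bigl(\sum_gu_g^2\hat\sigma_g^2\bigr)^{1/2}}. \tag{7}$$

By the i.i.d. central limit theorem, independence of the groups, and the law of large numbers,

$$(Z_g)_g\longrightarrow_dN\bigl(0,\operatorname{diag}(\sigma_g^2)\bigr),\qquad\hat\sigma_g\longrightarrow_p\sigma_g. \tag{8}$$

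Every subsequence has a further subsequence along which $u$ converges to a unit vector $v$. Put $\tau^2=\sum_gv_g^2\sigma_g^2>0$. Along this further subsequence, the numerator of (7) tends in law to $N(0,\tau^2)$ and the denominator tends in probability to $\tau$. Hence $\mathbb P(\hat s=0)\to0$ and, by Slutsky's theorem, $T\to_dN(0,1)$. These limits do not depend on the subsequence, so they hold along the whole sequence. ∎

### A.2 Proof of Theorem 3.4

If $\hat s>0$ and $b\ge\mathbb E\hat\theta$, rejection forces $T\ge z$. So by (2) and Proposition 3.3, any correction $b$, random or not, satisfies

$$\mathbb P(\varphi(b)=1)\le\alpha+\mathbb P(b<\theta+B)+o(1). \tag{9}$$

(i) The pair $(P_{H,1},P_{H,0})$ is feasible in (4), so $B\le b_+$. The expression (5) also bounds $B$, by (3) and, for binary outcomes, by $0\le\mu_{H,a}\le1$. Since $\theta\le0$, the probability on the right of (9) is zero.

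(ii) If $\theta<0$, that probability tends to zero, because $\hat b_+$ differs from (5) by at most $\sum_a|\bar Y_{C,a}-\mu_{C,a}|\to_p0$.

Now let $\theta=0$. If arm $0$ borrows, then $\mu_{H,0}>0$, so $-\Delta_0<\mu_{C,0}$. If arm $1$ borrows, then $\mu_{H,1}<1$, so $\Delta_1<1-\mu_{C,1}$. These inequalities are strict. By (3) and the law of large numbers, each borrowing arm therefore satisfies its inequality

$$-\Delta_0\le\min\{\rho_0,\bar Y_{C,0}\},\qquad\Delta_1\le\min\{\rho_1,1-\bar Y_{C,1}\}$$

with probability tending to one. An arm that does not borrow has $w_a=0$. Multiplying by the weights and adding gives $\mathbb P(B\le\hat b_+)\to1$, and (9) applies. ∎

### A.3 Proof of Proposition 3.5

Almost surely $\bar Y_{H,0}=\hat\sigma_{H,0}=0$. Since $w_1=0$ and $\hat b_+\le w_0\bar Y_{C,0}$,

$$\hat\theta-\hat b_+\ge\bar Y_{C,1}-(1-w_0)\bar Y_{C,0}-w_0\bar Y_{C,0}=\bar Y_{C,1}-\bar Y_{C,0}.$$

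Moreover,

$$\sqrt n(\bar Y_{C,1}-\bar Y_{C,0})\to_dN\bigl(0,2p(1-p)\bigr),\qquad n\hat s^2\to_p\{1+(1-w_0)^2\}\,p(1-p).$$

Slutsky's theorem gives the stated lower bound, which exceeds $\alpha$ because $z>0$ and $0<w_0<1$. Finally, if $(X,Y)\sim P_{C,0}$, coupling $(X,Y)$ with $(X,0)$ costs $p$. The law of $(X,0)$ thus lies in $\mathcal U_0$ when $\rho_0\ge p$. ∎

### A.4 Proof of Theorem 3.6

Index the sample sizes by $k$. It suffices to prove the conclusion of Proposition 3.3 along arbitrary sequences of laws $P^{(k)}\in\mathcal P$ and weights $w^{(k)}\in\mathcal W$. Indeed, $|\mathbb E\hat\theta-\theta|\le b(w)$. On $\{\hat s>0\}$, rejection under the null therefore implies $T\ge z$, and noncoverage implies $|T|>z$. Both claims follow by choosing the sequences within $1/k$ of the supremum or infimum.

Use (7) without discarding any group. The centered outcome laws $F_{g,k}$ are tight by the moment bound. Every subsequence thus has a further subsequence along which $u\to v$ and each $F_{g,k}$ converges weakly to some $F_g$. By (6) and the bounded ratios, $w_{C,a}$ is bounded away from zero, and so is $|u_{C,a}|$. Hence $v_{C,a}\ne0$.

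Represent the centered outcomes of group $g$ as $\xi_{k,i}=F_{g,k}^{-1}(U_{g,i})$, where the $U_{g,i}$ are independent uniform variables, and put $\xi_i=F_g^{-1}(U_{g,i})$. Weak convergence implies almost everywhere convergence of quantile functions. The moment bound makes the $\xi_{k,1}^2$ uniformly integrable. Consequently

$$\varepsilon_k=\mathbb E(\xi_{k,1}-\xi_1)^2\to0.$$

In particular, $F_g$ has mean zero and a finite variance $\sigma_{g,\infty}^2$, which is at least $1/M$ for current groups.

Replacing each $\xi_{k,i}$ by $\xi_i$ changes $Z_g$ by a variable of mean square $\varepsilon_k$. By the triangle inequality, it changes $\hat\sigma_g$ by at most the sample standard deviation of the differences, which also has mean square $\varepsilon_k$. The $\xi_i$ are i.i.d. with a fixed law, so (8) holds with $\sigma_{g,\infty}$ in place of $\sigma_g$. Since $\sum_gv_g^2\sigma_{g,\infty}^2>0$, the last paragraph of A.1 applies. ∎

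### A.5 Proof of Remark 3.7

We use rare outliers, in the manner of Bahadur and Savage (1956). Take no covariates, standard normal current outcomes, $\lambda_0=\rho_0=1$, and the sample sizes of Proposition 3.5. Let the historical control outcome be $G-D$, where

$$D=1+n^{3/4}(I-0.7/n)$$

and $G\sim N(0,1)$ and $I\sim\mathrm{Bernoulli}(0.7/n)$ are independent. This law has finite variance. Since $D\ge0$ and $\mathbb ED=1$, it lies in $\mathcal U_0$, and $b_+=1/2$ by (3).

Let $K\sim\mathrm{Binomial}(n,0.7/n)$ count the observations with $I=1$. The sample mean of $D$ is $1+n^{-1/4}(K-0.7)$, and its sample variance is $n^{1/2}K(n-K)/(n-1)$. The normal variables change $\hat\theta$ and $\hat s$ by only $O_p(n^{-1/2})$. Therefore

$$2n^{1/4}(\hat\theta-b_+-z\hat s)=K-0.7-z\sqrt K+o_p(1).$$

For $\alpha=0.4$ we have $0<z<0.26$, so $K-0.7-z\sqrt K>0.04$ whenever $K\ge1$. The rejection probability thus has limit inferior at least $\lim\mathbb P(K\ge1)=1-e^{-0.7}>1/2>\alpha$. ∎
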